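# The Error Bound for Algebraic Privacy-Preserving Classification: Counterexamples and a Short Proof for a Revised Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Zhang, Wang and Zhao (KDD 2005), which bounds the error of their eigenvector-based perturbation scheme by $2\mu\sigma_1/m$. The theorem is false as stated, so we cannot give a simpler proof of it. We refute it and the accompanying privacy bound. We also show that no estimator can recover the error bound from the prescribed projections.

We then give a short proof of a corrected theorem for a revised scheme. Assuming exact eigenvectors and $\sigma_1>0$, the error is at most $\mu\sigma_1/m+\eta$, with probability tending to one when $\sigma_1$ grows linearly in $m$. The term $\eta$ measures interactions among three or more attributes and cannot be dropped. The revised scheme satisfies the original privacy inequality.

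**Keywords:** Privacy, Data classification, Marginals

## 1. INTRODUCTION

This paper concerns the accuracy of classification from perturbed data. In the scheme of Zhang, Wang and Zhao [7], a data miner announces the leading eigenvectors of a matrix $A$, the difference between the Gram matrices of two classes. Each of $m$ data providers projects its record onto these vectors, rounds the result at random, and sends it to the miner.

The main result, Theorem 5.1 of [7], asserts that for large $m$ the difference between the two classes is preserved on every set of attributes, up to an error

$$l_e\le 2\mu\sigma_1/m. \tag{1}$$

Here $\sigma_1$ is the largest eigenvalue of $A$ and $\mu$ is a cutoff parameter. The proof is sketched for one or two attributes and omitted for more. We know of no later proof or correction.

Our results, all for binary attributes as in the analysis of [7], are as follows.

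- **The statement is false.** Inequality (1) can fail on one, two or three attributes, for three different reasons. The third failure affects every estimator that sees only $A$, the labels and the prescribed projections.
- **A corrected statement has a short proof.** We change the cutoff, the rounding and the estimator. Given exact eigenvectors and $\sigma_1>0$, Theorem 4.1 bounds the error by $\mu\sigma_1/m+\eta$, except with probability $O(m/\sigma_1^2)$ when the other parameters are fixed. The term $\eta$ is absent on one or two attributes. On three attributes its coefficient is optimal among estimators of the kind just described.
- **The privacy inequality can be kept.** Theorem 5.2 of [7] is false for the original scheme and true for the revised one.

The proof of Theorem 4.1 consists of completing a square and computing a variance. It treats all numbers of attributes at once and uses no result from [7].

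Its ingredients have earlier sources. Controlling pairwise statistics by spectral truncation is the idea of [7]. Barak et al. [2] recover private marginals from Fourier coefficients, and Cormode, Kulkarni and Srivastava [4] do so when providers perturb their own data. Expansions of this kind, truncated at order two, go back to Bahadur [1]. Our rounding is a form of length-squared sampling [6], and two of our counterexamples build on Bernstein's parity example of pairwise independence. Boedihardjo, Strohmer and Vershynin [3] do control higher moments by second moments, but their perturbation is a conditional expectation, which a linear projection need not be.

Section 2 describes the original scheme and refutes its bounds. Section 3 presents the revision, Section 4 analyzes it, and Section 5 concludes.

## 2. THE ORIGINAL SCHEME AND ITS PROBLEMS

### 2.1 Overview

A record has $n$ binary attributes $a_1,\dots,a_n$. It is encoded as a row vector $t\in\{0,1\}^{2n}$ with one coordinate for each value of each attribute, so $\|t\|^2=n$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm.

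Let $T$ have rows $t_1,\dots,t_m$ and singular values $\rho_1\ge\rho_2\ge\cdots$. Put $s_i=1$ if record $i$ is in class $C_0$, and $s_i=-1$ if it is in class $C_1$. Define

$$A=\sum_i s_i\,t_i't_i,\qquad \Delta(f)=\frac1m\sum_i s_i f(t_i),$$

and let $\sigma_1\ge\dots\ge\sigma_{2n}$ be the eigenvalues of $A$.

A *cell* $S$ of size $h$ assigns values to $h$ distinct attributes. If $1_S$ is its indicator, then $\Delta(1_S)=P(C_0,S)-P(C_1,S)$. We call this the *contrast* of $S$.

DEFINITION 1 ([7]). *For estimates $\hat\Delta(S)$, the degree of error is $l_e=\max_h l_e(h)$, where*

$$l_e(h)=\max_{|S|=h}|\Delta(1_S)-\hat\Delta(S)|.$$

*The degree of privacy disclosure $l_p(k)$ is the maximum of $I(t;R)/H(t)$ over all guidance matrices $V$ with at most $k$ columns and $V'V=I$. Here $R$ is the perturbed version of a random record $t$, $I(t;R)$ is mutual information, and $H(t)>0$ is entropy.*

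Fix $0<\mu<1$. The original scheme takes the least $k$ with $\sigma_{k+1}\le\mu\sigma_1$, and the columns of $V$ are the first $k$ eigenvectors. A provider computes $\tilde t=tVV'$ and independently sets each bit $p$ of $R$ to one with probability $\min(1,\tilde t_p^2)$. The miner estimates contrasts by counting the rows in which all bits named by $S$ are one.

The protocol computes $V$ from the messages received so far, but the proof in [7] takes $V$ from $A$ itself. We adopt the same assumption and call it *exact guidance*. Besides (1), [7] asserts that

$$l_p(k)<\frac{\rho_1^2+\dots+\rho_k^2}{mn}. \tag{2}$$

### 2.2 Problems

**Negative eigenvalues are discarded.** Let $x$ and $y$ encode $0\cdots0$ and $1\cdots1$. Take $m/2$ copies of $x$ in $C_0$ and $m/2$ copies of $y$ in $C_1$. Then

$$A=\tfrac m2(x'x-y'y),\qquad \sigma_1=mn/2,\qquad V=x'/\sqrt n.$$

The scheme maps $x$ to $x$ and $y$ to $0$. The cell $a_1=1$ has contrast $-1/2$ and estimate $0$, while the right side of (1) is $\mu n$. So (1) fails for every even $m$ when $n\le3$ and $\mu=0.15$, the value recommended in [7]. The faulty step is equation (22) of [7].

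This example does not depend on exact guidance. If the protocol starts from copies of $x$ in $C_0$, its running matrix remains a positive multiple of $x'x$, and $V$ never changes.

The same data refute (2). For a uniformly chosen row, $R$ determines $t$, so $l_p(1)=1$. However, $\rho_1^2/(mn)=1/2$.

**The rounding is biased on pairs.** Let $n=3$. Take $N$ copies of each of the eight strings, in $C_0$ exactly when the number of ones is even. Add $M$ copies of $x$, the encoding of $000$, in $C_0$.

Any two attributes are independent of the parity, so the first $8N$ records cancel in $A$. Hence $A=Mx'x$ and $\sigma_1=3M$. A string with $w$ zeros has $\tilde t=(w/3)x$, and is counted in the cell $a_1=a_2=0$ with probability $(w/3)^4$. The estimate for this cell therefore has bias

$$\frac Nm\left(1-3\cdot\frac{16}{81}+3\cdot\frac1{81}\right)=\frac{4N}{9m}$$

and variance at most $1/m$. For $N=14M$, the bias exceeds $6M/m$ by a positive constant independent of $M$. So for every $\mu<1$, (1) fails with probability tending to one as $M\to\infty$. The faulty step is inequality (26) of [7].

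**The projections lose three-way information.** No change of rounding or estimator can remove this problem.

THEOREM 2.1. *For all integers $N,M\ge1$ there are two data sets with $n=4$, $m=8N+M$ and the same matrix $A$, of rank one with $\sigma_1=4M$, that have the following property. Let $V$ be the leading eigenvector. Any randomized estimator that sees only $A$, $V$ and the pairs $(t_iV,s_i)$ has, on one of the two data sets,*

$$l_e(3)\ge N/m\quad\text{with probability at least }1/2.$$

PROOF. For the first data set, take $N$ copies of each string $(a_1,a_2,a_3,1-a_3)$, in $C_0$ exactly when $a_1+a_2+a_3$ is even. Add $M$ copies of $x$, the encoding of $0000$, in $C_0$. Obtain the second data set by exchanging attributes 3 and 4 in every record and keeping the labels.

On the first $8N$ records, each entry of $t't$ depends on at most two of $a_1,a_2,a_3$. Flipping another of the three reverses the label, so these records cancel in $A$. Thus $A=Mx'x$ and $V=x'/2$. The exchange fixes $x$, so it changes neither $A$ nor any $t_iV$. The estimator therefore has the same input on both data sets.

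The cell $a_1=a_2=a_3=1$ has contrast $-N/m$ in the first data set and $N/m$ in the second. No number lies at distance less than $N/m$ from both. □

With $N=8M$, the error $N/m$ exceeds $2\mu\sigma_1/m=8\mu M/m$ for every $\mu<1$, and $m=65M$ is arbitrarily large. So the extension to $h\ge3$ omitted in [7] cannot be supplied.

## 3. A REVISED SCHEME

We correct the first two problems and account explicitly for the third. Assume $\sigma_1>0$ and fix $0<\gamma<1/2$.

### 3.1 Perturbation Guidance

The miner keeps the eigenvalues of $A$ whose *absolute value* exceeds $\mu\sigma_1$. The guidance $V=[v_1,\dots,v_k]$ consists of corresponding orthonormal eigenvectors. We write $\lambda_j=v_j'Av_j$.

### 3.2 Perturbation

A provider checks that $V'V=I$ and sends its label together with one symbol $R\in\{0,1,\dots,k\}$, chosen independently of the other providers.

1. With probability $1-\gamma$, it sends $0$.
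2. Otherwise, it sends each $j\ge1$ with probability $(tv_j)^2/n$, and sends $0$ with the remaining probability.

These probabilities are valid because $\sum_j(tv_j)^2\le\|t\|^2=n$. As in the original scheme, the message depends on $t$ only through $tV$.

### 3.3 Estimation

The miner forms

$$\hat\lambda_j=\frac n\gamma\sum_{i:\,R_i=j}s_i,\qquad \hat A=\sum_{j=1}^k\hat\lambda_jv_jv_j'.$$

Let $u$ be the column vector with all $2n$ entries equal to $1/n$. For a cell $S$ of size $h$, let $d$ be the column vector with $+1$ at the $h$ values named by $S$, $-1$ at their opposites, and $0$ elsewhere. For a matrix $B$, put

$$Q_S(B)=2^{-h-1}\big[(d+u)'B(d+u)-(h-1)\,u'Bu\big].$$

The estimate is $\hat\Delta(S)=Q_S(\hat A)/m$.

## 4. PERFORMANCE ANALYSIS

We first bound the error of the revised scheme and then its disclosure.

### 4.1 Error Analysis

For a cell $S$ of size $h$, let $z_j(t)=1$ if $t$ agrees with the $j$-th assignment in $S$, and $z_j(t)=-1$ otherwise. Then $1_S=2^{-h}\prod_{j=1}^h(1+z_j)$. The terms of degree at most two are

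$$q_S=2^{-h}\Big(1+\sum_jz_j+\sum_{i<j}z_iz_j\Big).$$

DEFINITION 2. *The degree of higher-order interaction is $\eta=\max_h\eta(h)$, where*

$$\eta(h)=\max_{|S|=h}|\Delta(1_S-q_S)|.$$

This quantity depends only on the data, and $\eta(1)=\eta(2)=0$ always. If $P(C_0,a)-P(C_1,a)$ is a polynomial of degree at most two in $a\in\{0,1\}^n$, then $\eta=0$, by orthogonality of the products of the $z_j$ on the cube.

THEOREM 4.1. *Suppose that $\sigma_1>0$ and the revised scheme uses exact guidance. With probability at least $1-n^2m/(\gamma\mu^2\sigma_1^2)$, for all $h\in\{1,\dots,n\}$,*

$$l_e(h)\le\frac h{2^h}\Big(1+\frac1n\Big)\frac{\mu\sigma_1}m+\eta(h). \tag{3}$$

*On this event $l_e\le\mu\sigma_1/m+\eta$. In particular, (1) holds on this event whenever $\eta\le\mu\sigma_1/m$.*

PROOF. Since $td=\sum_jz_j$, $tu=1$ and $z_j^2=1$, completing the square gives

$$q_S(t)=2^{-h-1}\Big[\big(1+\textstyle\sum_jz_j\big)^2-(h-1)\Big]=Q_S(t't).$$

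By linearity, $\Delta(q_S)=Q_S(A)/m$, and so

$$\Delta(1_S)-\hat\Delta(S)=\frac{Q_S(A-\hat A)}m+\Delta(1_S-q_S). \tag{4}$$

We have $d\perp u$, $\|d\|^2=2h$ and $\|u\|^2=2/n$. Hence, for every $B$,

$$|Q_S(B)|\le2^{-h-1}\big(\|d\|^2+h\|u\|^2\big)\|B\|=\frac h{2^h}\Big(1+\frac1n\Big)\|B\|. \tag{5}$$

It remains to show that $\|A-\hat A\|\le\mu\sigma_1$ with the stated probability. We have $\mathbb E\hat\lambda_j=\sum_is_i(t_iv_j)^2=\lambda_j$. By independence of the providers,

$$\mathbb E\sum_j(\hat\lambda_j-\lambda_j)^2\le\frac{n^2}{\gamma^2}\sum_i\Pr[R_i\ne0]\le\frac{n^2m}\gamma.$$

By Markov's inequality, with the stated probability every $|\hat\lambda_j-\lambda_j|$ is at most $\mu\sigma_1$. The eigenvalues of $A-\hat A$ are the numbers $\lambda_j-\hat\lambda_j$ and the discarded eigenvalues of $A$, so then $\|A-\hat A\|\le\mu\sigma_1$. Now (4) and (5) give (3). The remaining claims follow from $h2^{-h}\le1/2$ and $1+1/n\le2$. □

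If $n,\mu,\gamma$ are fixed and $\sigma_1/m$ is bounded below by a positive constant, the failure probability is $O(1/m)$.

**The interaction term is necessary.** For $h=3$ we have $1_S-q_S=z_1z_2z_3/8$, so $\eta(3)\le1/8$. Let $N/M\to\infty$ in Theorem 2.1. The forced error tends to $1/8$, while $\sigma_1/m\to0$. So for constants $C$ and $c<1$, no estimator covered by that theorem can guarantee

$$l_e(3)\le C\sigma_1/m+c\,\eta(3)$$

with probability above $1/2$. The revised scheme is such an estimator, and it attains $c=1$.

**Approximate guidance suffices.** Suppose that a fixed $V$ with orthonormal columns satisfies only $\|A-\sum_j\lambda_jv_jv_j'\|\le\mu\sigma_1$, where $\lambda_j=v_j'Av_j$. The variance calculation is unchanged, and the triangle inequality gives $\|A-\hat A\|\le2\mu\sigma_1$. Hence $l_e\le2\mu\sigma_1/m+\eta$ with the same probability.

Inequality (1) can also be obtained without the term $\eta$, by using a stricter cutoff and a different rounding.

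PROPOSITION 4.2. *Suppose that $\sum_i\|t_i-t_iVV'\|^2\le\mu\sigma_1$. Let each provider send a valid record nearest to $tVV'$, and let the miner estimate by counting. Then (1) holds for every $m$.*

PROOF. Distinct valid records are at distance at least $\sqrt2$. So $t$ can change only if $\|t-tVV'\|^2\ge1/2$, and at most $2\mu\sigma_1$ records change. Each alters a contrast by at most $1/m$. □

When $\sigma_1\ge0$, the hypothesis can always be met by taking enough eigenvectors. However, all but at most $2\mu\sigma_1$ records are then sent unchanged, so this version offers little privacy.

### 4.2 Privacy Analysis

Here the guidance may be chosen by a malicious miner.

THEOREM 4.3. *In the revised scheme, for every distribution of $t$ and every $V$ with $k\ge1$ orthonormal columns,*

$$I(t;R)\le\gamma\min\{H(t),\log_2(k+1)\}.$$

*In particular, (2) holds whenever $H(t)>0$.*

PROOF. We use the standard erasure argument [5]. Let $E$ indicate that the provider takes step 2 of Section 3.2. It is independent of $t$, and $R$ is constant when $E=0$. Therefore

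$$I(t;R)\le I(t;R,E)=\gamma\,I(t;R\mid E=1).$$

The last mutual information is at most $H(t)$. It is also at most $\log_2(k+1)$, since $R$ takes $k+1$ values. Finally, $\rho_1^2\ge\|Tu\|^2/\|u\|^2=mn/2$, so

$$l_p(k)\le\gamma<\frac12\le\frac{\rho_1^2+\dots+\rho_k^2}{mn}.\qquad\square$$

The proof shows that (2) is a weak requirement. A provider who reveals its whole record with probability $1/3$, and nothing otherwise, also meets it. Theorem 4.3 bounds average disclosure and does not assert differential privacy.

## 5. FINAL REMARKS

The main theorem of [7] cannot be proved as stated. For the revised scheme, identity (4) splits the error into a spectral part, which obeys half the claimed bound with high probability, and a higher-order part, which the prescribed projections cannot in general recover.

Theorem 4.1 is therefore a replacement for the original statement, with two limitations beyond the term $\eta$. It assumes that suitable guidance is available, as does the proof in [7], and we do not analyze how to learn that guidance during collection. The revised scheme also returns estimated contrasts instead of a perturbed training set, so it cannot be placed in front of an arbitrary classifier.
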